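# Core stability recognition for minimum-cost spanning tree games: Signed width parameters and linear-vertex kernels on sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a minimum-cost spanning tree game, the vertices of an edge-weighted graph share the cost of connecting to a supply vertex. MSTG Core Non-Membership asks whether a given allocation charges some coalition more than the cost of its own spanning tree. Dvořák, Kakatelis and Knop showed that the problem is fixed-parameter tractable for treewidth and for signed neighborhood diversity. In planar graphs, they gave a kernel with cubically many vertices for the vertex cover number. We strengthen these results and answer two of their three open questions. We give a single-exponential algorithm for signed modular-treewidth, a parameter that generalizes treewidth, signed neighborhood diversity and signed modular-width. For signed clique-width $k$, with no bound on the number of distinct weights, the problem is W[1]-hard and solvable in time $n^{O(k)}$, up to a polynomial factor. This is optimal under the Exponential Time Hypothesis. Finally, on graphs excluding a fixed topological minor, we reduce the problem to an instance with $O(k)$ vertices, where $k$ is the vertex-deletion distance to any fixed treewidth. Planar inputs give planar outputs, so the feedback vertex set number admits a linear-vertex kernel in planar graphs.

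**Keywords:** minimum-cost spanning tree game · core stability · parameterized complexity · clique-width · kernelization

## 1 Introduction

A minimum-cost spanning tree game (MSTG) is given by an edge-weighted graph $(G,w)$ with a supply vertex $s$. The other vertices are the players, and the cost of a coalition is the weight of a minimum spanning tree on the coalition together with $s$. A division of the total cost lies in the *core* if no coalition pays more than its own cost.

Bird [3] showed how to read one core allocation off a minimum spanning tree. Testing a given allocation is much harder: Faigle et al. [10] proved it coNP-complete. In this paper we ask which structural properties of the network make the test tractable, and which allow the network to be replaced by a small one.

**Related Work.** Dvořák, Kakatelis and Knop [8] began the parameterized study of the complementary problem, MSTG Core Non-Membership. Among other results, they gave algorithms with parameter dependence $\mathrm{tw}^{O(\mathrm{tw})}$ for treewidth and $2^{\mathrm{snd}}$ for signed neighborhood diversity. For the vertex cover number, they gave a kernel with $O(\mathrm{vcn}^3)$ vertices and $O(\mathrm{vcn}^{12})$ bits in planar graphs. They also ruled out a polynomial compression in general graphs unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. Their second open question asks for the complexity under signed variants of modular-width and clique-width. Their third asks for a polynomial kernel for the feedback vertex set number in planar graphs.

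When weights sit on vertices only, Steiner Tree has single-exponential algorithms for clique-width, given an expression [2], and for modular-treewidth [13]. Kanté and Rao [15] studied rank-width and clique-width of graphs with a fixed finite set of edge colors. In our setting the number of distinct edge weights is unbounded.

Linear kernels on sparse graphs are usually obtained by protrusion replacement [5,16]. This method needs finite integer index, so it does not directly handle unbounded weights; see also Włodarczyk [21]. Kim, Serna and Thilikos [17] compress counting problems by storing a table for each protrusion. We also store tables. The additional work is to turn them back into a weighted graph of linear size, and a planar one when the input is planar.

**Our contribution.** The signed variants of modular-width and clique-width are not defined in [8]. We define them in the same way as signed neighborhood diversity: edges that are created together must have equal weight.

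We first show that the problem is W[1]-hard for the signed clique-width $\mathrm{scw}$, even when the allocation is an imputation (Theorem 1). We then solve it in time $O^*(n^{O(\mathrm{scw})})$, without being given a decomposition (Theorem 2). Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor.

Next we give algorithms with running times $O^*(2^{\mathrm{smw}})$ for the signed modular-width and $O^*(2^{O(\mathrm{smtw})})$ for the signed modular-treewidth (Theorem 3). Each of treewidth and signed neighborhood diversity bounds $\mathrm{smtw}$, so this contains both structural tractability results of [8]. Theorems 1–3 answer the second question.

Our main kernelization result (Theorem 4) applies to graphs that exclude a fixed topological minor. If deleting $k$ vertices leaves treewidth at most a fixed $\eta$, we compute an equivalent instance with $O(k)$ vertices and $O(k^4)$ bits, which is planar if the input is. The case $\eta=1$ answers the third question, and the case $\eta=0$ improves the cubic kernel. The same construction determines which subgraph-closed classes admit a polynomial compression for the vertex cover number, assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$ (Theorem 5).

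As in [8], the algorithms and kernels apply to all nonnegative allocations. The kernels need not preserve efficiency.

**Paper Organization.** Section 2 fixes notation and gives two transformations of instances. Sections 3 and 4 treat signed clique-width, Section 5 the modular parameters, and Section 6 kernelization. Section 7 lists open questions.

## 2 Preliminaries

**Graph Theory.** Graphs are finite and simple, $n=|V(G)|$, and $[k]=\{1,\dots,k\}$. Edge weights are nonnegative rationals, and we put $w(uv)=\infty$ for nonadjacent $u,v$. For nonempty $S\subseteq V=V(G)$, let $\mathrm{mst}(S)$ be the minimum weight of a spanning tree of $G[S]$, or $\infty$ if there is none. The notation $O^*$ hides a factor polynomial in the bit-size of the input.

**Problem Definition.** An instance of MSTG Core Non-Membership is a tuple $\mathcal I=(G,s,x,w)$ with $x\colon V\to\mathbb Q_{\ge0}$. The *excess* of a set $S\ni s$ is $x(S)-\mathrm{mst}(S)$, and $\mathrm{opt}$ is the largest excess. The question is whether $\mathrm{opt}>0$. The allocation $x$ is an *imputation* if $x(s)=0$, $x(V)=\mathrm{mst}(V)$ (efficiency), and $x(v)\le w(sv)$ for all $v\ne s$.

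Since weights are nonnegative, $\mathrm{opt}$ is also the maximum of $x(V(F))-w(F)$ over connected subgraphs $F$ containing $s$. It does not change if an edge $e$ is subdivided by a vertex of value $0$ into edges of weights $w(e)$ and $0$.

**Structural Parameters.** An *$\eta$-modulator* is a set $X\subseteq V$ with $\mathrm{tw}(G-X)\le\eta$. Vertex covers and feedback vertex sets are the cases $\eta=0$ and $\eta=1$. We use nice tree decompositions with introduce edge nodes as in [7].

*Signed Clique-Width.* A *signed $k$-expression* builds a weighted graph with vertex labels from $[k]$ by four operations:

- creating a labeled vertex;
- taking a disjoint union;
- changing every label $i$ to $j$;
- for $i\ne j$ and any $\omega\ge0$, inserting all edges between labels $i$ and $j$, each with weight $\omega$.

No edge is inserted twice. The least $k$ for which $(G,w)$ has such an expression is $\mathrm{scw}$.

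*Signed Modular Parameters.* A nonempty set $M\subseteq V$ is a *module* if, for each $v\notin M$, the value $w(uv)$ is the same for all $u\in M$. A *modular decomposition* is a rooted tree of modules with root $V$ and singleton leaves, in which each inner node is partitioned by its two or more children. The *quotient* at an inner node is the weighted graph induced by one vertex from each child. Minimizing the largest number of vertices of a quotient over all decompositions gives $\mathrm{smw}$. Minimizing the largest treewidth of a quotient gives $\mathrm{smtw}$.

In polynomial time one can compute a decomposition in which every quotient either has constant $w$ or is *prime*, that is, has at least three vertices and only trivial modules [9]. We split the nodes of the first kind into binary nodes. The result is optimal for both parameters. Indeed, in any decomposition, a prime induced subgraph appears in the quotient of the lowest node that contains it.

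The parameter $\mathrm{snd}$ is the least number of parts in a partition of $V$ such that $w(uv)$ depends only on the parts of $u$ and $v$. Every nonempty subset of a part is a module. Hence
$$\mathrm{smtw}\le \mathrm{tw}\qquad\text{and}\qquad \mathrm{smtw}\le\mathrm{smw}\le\max\{2,\mathrm{snd}\}.$$
The complete graph on $[n]$ with $w(ij)=\max\{i,j\}$ has $\mathrm{smw}=2$ and $\mathrm{tw}=\mathrm{snd}=n-1$.

**Two transformations.** The first lemma lets us use mandatory vertices and vertex costs in our constructions.

**Lemma 1.** *Let $(G,w)$, a set $P\subseteq V$, a vertex $s\in P$, costs $b\colon V\to\mathbb Q$ and $K\in\mathbb Q$ be given. In polynomial time one can construct an instance that is a yes-instance if and only if*
$$b(S)+\mathrm{mst}(S)<K\quad\text{for some } S\supseteq P. \tag{1}$$
*Its weighted graph is obtained by attaching a leaf to $s$ and adding one constant to all weights. The leaf is the supply vertex and has value $0$.*

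*Proof.* Let $B=|K|+\sum_v|b(v)|$. Put $y(v)=B-b(v)$ for $v\in P$ and $y(v)=-b(v)$ otherwise, and then add $K-B|P|$ to $y(s)$. For $S\ni s$,
$$y(S)-\mathrm{mst}(S)=K-b(S)-\mathrm{mst}(S)-B\,|P\setminus S|.$$
This is positive exactly when $S$ is as in (1).

Attach the supply vertex $s'$, of value $0$, to $s$ by an edge of weight $0$. Add $\max_v|y(v)|$ to every edge weight and to $y(v)$ for every $v\neq s'$. All values are now nonnegative. A tree containing $s'$ has one edge per vertex other than $s'$, so no excess has changed. ∎

The second lemma generalizes the role of the Steiner vertex in the reductions of [10,8].

**Lemma 2.** *An instance with $x(s)=0$ can be turned in polynomial time into an equivalent instance whose allocation is an imputation. Its weighted graph is obtained by adding a universal vertex and then a leaf at $s$, with all new edges of weight $0$, and adding one constant to all weights.*

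*Proof.* Let $D=x(V)$. Give the universal vertex $\nu$ the value $-D$, and make the leaf $s'$ the supply vertex, with value $0$. Every set containing $\nu$ has excess at most $0$, and the set of all vertices has excess exactly $0$. For $s\in S\subseteq V$, the set $S\cup\{s'\}$ has the old excess of $S$.

Add $D$ to all weights and to all values except that of $s'$. As before, no excess changes. The only neighbor of $s'$ is $s$, and now $x(s)=D=w(ss')$. ∎

## 3 Hardness for signed clique-width

We reduce from Grid Tiling. Its input assigns a nonempty set $\Sigma_c\subseteq[q]^2$ to each cell $c$ of a $k\times k$ grid, where $k\ge2$. For a pair $e=\{c,c'\}$ of adjacent cells and $\alpha\in[q]^2$, let $\alpha_e$ be the first coordinate of $\alpha$ if $e$ is vertical, and the second otherwise. The task is to choose $\alpha^c\in\Sigma_c$ for all $c$ so that $\alpha^c_e=\alpha^{c'}_e$ for every such pair. Grid Tiling is W[1]-hard for $k$ and has no $f(k)q^{o(k)}$-time algorithm unless the ETH fails [7, Theorem 14.28].

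To compare two numbers $u,u'$, we use gadgets of cost $\min\{\ell,u+u'\}$. Summed over $\ell$, they give a concave quadratic function of $u+u'$. Vertex costs then complete it to $(u-u')^2/2$.

**Theorem 1.** *MSTG Core Non-Membership is W[1]-hard parameterized by the signed clique-width. Unless the ETH fails, it has no algorithm with running time $f(k)\,|\mathcal I|^{o(k)}$ on graphs given with a signed $k$-expression. Both statements hold even if the allocation is an imputation and all numbers are integers polynomial in $n$.*

*Proof.* Start with a vertex $s$. For each cell $c$, add a vertex $z_c$ and a *selector* $v_{c,\alpha}$ for each $\alpha\in\Sigma_c$. Join each of these selectors to $s$ and to $z_c$ by edges of weight $0$.

For each pair $e=\{c,c'\}$ of adjacent cells and each $\ell\in[2q]$, add a path
$$a_{e,c,\ell},\quad p_{e,c,\ell},\quad d_{e,\ell},\quad p_{e,c',\ell},\quad a_{e,c',\ell}$$
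whose edges have weight $2q$. Join $d_{e,\ell}$ to $s$ with weight $\ell$. Join $a_{e,c,\ell}$ to each $v_{c,\alpha}$ with weight $\alpha_e$, and do the same for $c'$.

Let $P$ consist of $s$, all $z$-vertices and all $p$-vertices. Let $R$ be $2q$ times the number of $p$-vertices, and put
$$h(u)=u^2-\left(2q+\tfrac12\right)u,\qquad M=10q^2(k^2+1)+R+1,\qquad K=k^2M+R+\tfrac12 .$$
Set $b(v_{c,\alpha})=M+\sum_{e\ni c}h(\alpha_e)$, and $b=0$ elsewhere.

**Claim 1.** *Fix $\alpha^c\in\Sigma_c$ for every cell. Over the sets $S\supseteq P$ whose selectors are exactly the vertices $v_{c,\alpha^c}$, the minimum of $b(S)+\mathrm{mst}(S)$ is*
$$k^2M+R+\tfrac12\sum_{e=\{c,c'\}}\bigl(\alpha^c_e-\alpha^{c'}_e\bigr)^2 .$$

*Proof.* The graph $G[S]$ is connected if and only if, on each path, $S$ contains the $d$-vertex or both $a$-vertices. Suppose this holds, and root a spanning tree at $s$. The parent edge of a vertex weighs at least as much as its lightest edge in $G[S]$. This lower bound is $0$ for selectors and $z$-vertices, $\alpha_e^c$ for $a_{e,c,\ell}$, $\ell$ for $d_{e,\ell}$, and $2q$ for $p$-vertices. One tree attains all the bounds: attach selectors and $d$-vertices to $s$, then $z$- and $a$-vertices to selectors, and finally the $p$-vertices as leaves.

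Fix $e$, and write $u=\alpha^c_e$ and $u'=\alpha^{c'}_e$. The best choice on the paths of $e$ costs, apart from the $p$-vertices,
$$\sum_{\ell=1}^{2q}\min\{\ell,u+u'\}=\left(2q+\tfrac12\right)(u+u')-\tfrac12(u+u')^2 .$$
Adding $h(u)+h(u')$ gives $\frac12(u-u')^2$. ∎

A connected set $S\supseteq P$ contains a selector of every cell, because it contains $z_c$. Every selector costs at least $M-10q^2$. Thus a set with more than $k^2$ selectors has $b(S)\ge(k^2+1)(M-10q^2)>K$. By Claim 1, condition (1) holds if and only if the Grid Tiling instance has a solution.

**Claim 2.** *The constructed graph has a signed $(k+O(1))$-expression in which $s$ keeps a label of its own.*

*Proof.* We reserve a *dead* label for finished vertices and process the cells row by row. On reaching $c$, we first build the paths of each pair $e=\{c,c'\}$ not yet treated. They are built one at a time, with their edges to $s$, using five temporary labels. Their inner vertices become dead. Their ends are collected under two labels, one for $A_{e,c}=\{a_{e,c,\ell}:\ell\in[2q]\}$ and one for $A_{e,c'}$.

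Next we create $z_c$, and then the selectors of $c$ one at a time. We join $v_{c,\alpha}$ to $s$, to $z_c$, and with weight $\alpha_e$ to $A_{e,c}$ for each $e\ni c$. Then it becomes dead. At the end, $z_c$ and the sets $A_{e,c}$ become dead.

Between two cells, at most $k+1$ of the sets $A_{\cdot,\cdot}$ hold a label. Processing a cell creates at most four more. ∎

We now apply Lemmas 1 and 2 and double all numbers. The three new vertices need $O(1)$ more labels. All numbers are integers polynomial in $k+q$, and hence in $n$. ∎

## 4 Parameterization by signed clique-width

In this section we match the lower bound.

**Theorem 2.** *MSTG Core Non-Membership is solvable in time $O^*(n^{O(\mathrm{scw})})$. No expression needs to be given.*

We encode the weights in a matrix and decompose the graph along cuts of small rank. We then show that the edges of a suitable minimum spanning tree that cross such a cut have a small vertex cover. These covers are assembled into bags, much as for maximum matching width [14].

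Let $V=[n]$ with $n\ge2$, and let $\omega_1<\omega_2<\cdots$ be the distinct edge weights. Define a symmetric matrix $\mathbf A$ by $\mathbf A_{uv}=n^{-ni}$ if $uv$ is an edge of weight $\omega_i$, and $\mathbf A_{uv}=0$ otherwise. Let $\rho(X)$ be the rank over $\mathbb Q$ of the submatrix with rows $X$ and columns $V\setminus X$. This function is symmetric, submodular and computable in polynomial time.

A *branch decomposition* is a tree $\mathcal T$ of maximum degree three whose leaves are identified with $V$. Each edge of $\mathcal T$ defines a cut $(X,V\setminus X)$, and the *width* is the largest $\rho(X)$ over these cuts.

**Proposition 1 (Oum and Seymour [20]).** *Let $\rho$ be an integer-valued symmetric submodular function on $2^V$ with $\rho(\emptyset)=0$ and $\rho(\{v\})\le1$ for all $v$. With $2^{O(k)}n^{O(1)}$ steps and evaluations of $\rho$, one can find a branch decomposition of width at most $3k+1$, or conclude that none has width at most $k$.*

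Let $X$ be the vertex set of a subexpression of a signed $k$-expression. Vertices of $X$ with equal labels have equal rows towards $V\setminus X$, so $\rho(X)\le k$. The union operations therefore form a branch decomposition of width at most $k$. Trying $k=1,2,\dots$ in Proposition 1, we obtain a branch decomposition $\mathcal T$ of width $r\le3\,\mathrm{scw}+1$.

Call an assignment of bags $\beta(t)\subseteq V$ to the nodes of $\mathcal T$ *admissible* if

- (B1) every bag contains $s$ and has at most $12r+2$ vertices, and
- (B2) for adjacent nodes $t,t'$, every $v\in\beta(t)$ whose leaf lies on the side of $t'$ belongs to $\beta(t')$.

By (B2), if $v$ occurs in some bag, then the nodes where it occurs form a subtree containing its leaf.

**Lemma 3.** *Let $s\in S$ and let $G[S]$ be connected. There are a minimum spanning tree $T$ of $G[S]$ and an admissible assignment whose bags have union $S$, such that every edge of $T$ lies within a bag.*

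*Proof.* Order the edges $uv$ by weight, then by $u+v$, and then arbitrarily. Let $T$ be the tree found by Kruskal's algorithm in this order.

Fix a cut $(X,V\setminus X)$ with $\rho(X)\le r$. Let $H$ be the bipartite graph formed by the edges of $G[S]$ that cross it. For $v\in V(H)$, let $\mu(v)$ be the other end of the first edge of $H$ at $v$.

We show that $\mu$ takes at most $r$ values on each side. Suppose that $a_1,\dots,a_m$ lie on one side and that the vertices $b_i=\mu(a_i)$ are distinct. In the matrix $(\mathbf A_{a_ib_j})$, multiply the column of each vertex $b$ by $n^{-b}$. An edge $ab$ of weight $\omega_i$ now has entry $n^{-(ni+b)}$. By the choice of the order, each diagonal entry is positive and at least $n$ times every other entry of its row. The matrix is strictly diagonally dominant, hence nonsingular, and so $m\le r$.

Let $F$ be the forest found by Kruskal's algorithm in $H$. It contains every edge of $T$ that crosses the cut, since an edge rejected in $H$ is also rejected in $G[S]$. It also contains $F_0=\{v\mu(v):v\in V(H)\}$. The forest $F_0$ covers $V(H)$, and each of its components contains a value of $\mu$ in $X$. Thus $F_0$ has at most $r$ components, and $|F\setminus F_0|\le r$.

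Let $C_X$ be the set of vertices $v$, on either side, for which some edge $uv$ of $T$ crosses the cut and satisfies
$$v=\mu(u)\quad\text{or}\quad u\neq\mu(v). \tag{2}$$
This set has three properties.

1. $|C_X|\le4r$. Each of its vertices is a value of $\mu$ or an end of an edge of $F\setminus F_0$.
2. $C_X$ covers the crossing edges of $T$. If (2) fails for $uv$, then $u=\mu(v)$, and so $u\in C_X$.
3. If $v\in C_X$ and $v\in X'\subseteq X$, then $v\in C_{X'}$. The first alternative in (2) survives when the side of $v$ shrinks, and the second survives when the side of $u$ grows.

For an edge $f$ of $\mathcal T$, write $C_f$ for the set defined by its cut. Let $\beta(t)$ consist of $s$, the sets $C_f$ with $f\ni t$, and the vertex $v$ if $t$ is the leaf of some $v\in S$. Properties 1 and 3 give (B1) and (B2).

Finally, let $uv\in E(T)$. On the path of $\mathcal T$ from the leaf of $u$ to the leaf of $v$, take the last node $t$ with $u\in\beta(t)$. If $t$ is the leaf of $v$, we are done. Otherwise, the next edge $f$ of the path has $u\notin C_f$, and property 2 gives $v\in C_f\subseteq\beta(t)$. ∎

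*Proof of Theorem 2.* Consider an admissible assignment $\beta$ and forests $E_t\subseteq E(G[\beta(t)])$ such that the graph $(\bigcup_t\beta(t),\bigcup_tE_t)$ is connected. Give this choice the value
$$\sum_{v\,:\,v\text{ lies in the bag of its leaf}}x(v)\;-\;\sum_t w(E_t).$$
By (B2), the first sum is $x(\bigcup_t\beta(t))$, so no value exceeds $\mathrm{opt}$. By Lemma 3, the value $\mathrm{opt}$ is attained.

Root $\mathcal T$. For a node $t$, a possible bag $X$ and a partition $\mathcal P$ of $X$, consider the choices in the subtree of $t$ that satisfy (B1), (B2) and $\beta(t)=X$. Require that every component of the resulting graph meets $X$, and that the components induce $\mathcal P$ on $X$. Let $\mathrm{DP}[t,X,\mathcal P]$ be the best value of such a choice.

To fill the table at $t$, try every bag $X$, every forest $E_t$, and every combination of states of the children that satisfies (B2). The occurrences of each vertex form a subtree. Hence the new components are obtained by merging the blocks of the children's partitions along common vertices and along $E_t$. Discard a combination if one of its components misses $X$.

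The number $\mathrm{opt}$ is the best entry at the root whose partition has one block. There are $n^{O(r+1)}$ states and combinations per node. ∎

## 5 Signed modular-width and modular-treewidth

The main result of this section is the following.

**Theorem 3.** *MSTG Core Non-Membership is solvable in time $O^*(2^{\mathrm{smw}})$ and in time $O^*(2^{O(\mathrm{smtw})})$.*

The rest of a coalition affects a module only through one number, the weight of the lightest edge between them. To make this precise, let $\kappa_\tau(S)$ be the number of components of the graph on $S$ formed by the edges of weight at most $\tau$. For nonempty $S$ and $\theta\in[0,\infty]$, put
$$\mathrm{mst}_\theta(S)=\int_0^\theta\bigl(\kappa_\tau(S)-1\bigr)\,d\tau .$$
A minimum spanning tree has exactly $\kappa_\tau(S)-1$ edges heavier than $\tau$, so $\mathrm{mst}_\infty=\mathrm{mst}$. A superscript will indicate the graph in which these quantities are taken.

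Consider a node $M$ of the modular decomposition, with children $M_1,\dots,M_d$ and quotient $Q$ on the vertex set $[d]$. For $i\in A\subseteq[d]$, let $\theta_i(A)$ be the minimum of $\theta$ and all $w(ij)$ with $j\in A\setminus\{i\}$.

**Lemma 4.** *Let $\emptyset\ne S\subseteq M$, let $S_i=S\cap M_i$, and let $A=\{i:S_i\neq\emptyset\}$. Then*
$$\mathrm{mst}_\theta(S)=\mathrm{mst}^Q_\theta(A)+\sum_{i\in A}\mathrm{mst}_{\theta_i(A)}(S_i).$$

*Proof.* Fix $\tau<\theta$ and keep only the edges of weight at most $\tau$. A component of $Q[A]$ with at least two vertices gives exactly one component of $G[S]$, because adjacent modules are completely joined. An index $i$ is isolated in $Q[A]$ if and only if $\tau<\theta_i(A)$, and it then gives $\kappa_\tau(S_i)$ components. Therefore
$$\kappa_\tau(S)-1=\kappa^Q_\tau(A)-1+\sum_{i\in A:\ \tau<\theta_i(A)}\bigl(\kappa_\tau(S_i)-1\bigr).$$
Integrating over $[0,\theta)$ proves the lemma. ∎

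We also use the rank-based approach.

**Proposition 2 (Bodlaender et al. [4]).** *Given a family $\mathcal A$ of weighted partitions of a set $X$, one can compute with $|\mathcal A|^{O(1)}2^{O(|X|)}$ operations a subfamily of size at most $2^{|X|}$ that represents $\mathcal A$. This means that, for every partition $\mathcal Q$, the best weight of a member whose join with $\mathcal Q$ is $\{X\}$ is the same in both families. Representation is preserved by unions of families, shifts of all weights, insertion and projection of elements, gluing of two elements, and joins of two families.*

*Proof of Theorem 3.* Let $\Theta$ consist of $\infty$ and all edge weights. For a node $M$ and $\theta\in\Theta$, define
$$g_M(\theta)=\max\bigl\{x(S)-\mathrm{mst}_\theta(S):\ \emptyset\neq S\subseteq M,\ M\cap\{s\}\subseteq S\bigr\}.$$
This value is finite and nonincreasing in $\theta$. We have $g_{\{v\}}(\theta)=x(v)$ and $\mathrm{opt}=g_V(\infty)$. Once $A$ is fixed in Lemma 4, the sets $S_i$ can be chosen independently. Hence
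$$g_M(\theta)=\max_A\Bigl\{\sum_{i\in A}g_{M_i}\bigl(\theta_i(A)\bigr)-\mathrm{mst}_\theta^Q(A)\Bigr\}, \tag{3}$$
where $A\subseteq[d]$ is nonempty and, if $s\in M$, contains the index of the child containing $s$. All numbers $\theta_i(A)$ lie in $\Theta$. There are polynomially many pairs $(M,\theta)$, so trying all sets $A$ gives the first bound.

For the second bound, we evaluate (3) in time $O^*(2^{O(\mathrm{tw}(Q))})$. Guess an index $r\in A$, taking the forced index if $s\in M$. Obtain $Q'$ from $Q$ by replacing $w(ri)$ with $\min\{w(ri),\theta\}$ for every $i\neq r$; this may create edges. The edges lighter than $\theta$ are unchanged, and at every threshold $\tau\ge\theta$ the set $A$ is connected in $Q'$. Thus $\mathrm{mst}^Q_\theta(A)=\mathrm{mst}^{Q'}(A)$.

By monotonicity, $g_{M_i}(\theta_i(A))$ is the largest of $g_{M_i}(\theta)$ and the values $g_{M_i}(w(ij))$ for $j\in A\cap N_Q(i)$. We therefore seek a most profitable connected subgraph of $Q'$ containing $r$. It pays for its edges, and each of its vertices $i$ earns $g_{M_i}(\theta)$. In addition, $i$ may collect at most one *bonus* $g_{M_i}(w(ij))-g_{M_i}(\theta)$, where $j$ is a chosen neighbor of $i$ in $Q$ and $w(ij)$ is the weight in $Q$.

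Compute a nice tree decomposition of $Q'$ of width $O(\mathrm{tw}(Q)+1)$ with $r$ in every bag; this takes single-exponential time [18]. At each node keep one family of weighted partitions of $X$ for each pair $C\subseteq X$ of subsets of the bag with $r\in X$. Here $X$ is the set of chosen bag vertices, and $C$ consists of those that have collected a bonus. A partition records the components of a partial solution, all of which meet $X$. Its weight is the profit so far.

- **Leaf node.** The only entry has $X=\{r\}$, $C=\emptyset$ and weight $0$.
- **Introduce vertex node.** The new vertex is left out, or is inserted as a singleton block outside $C$.
- **Introduce edge node.** Nothing changes unless both ends lie in $X$. In that case we may pay for the edge and glue its ends. Independently, if the edge belongs to $Q$, each end outside $C$ may collect its bonus and enter $C$.
- **Forget node.** A chosen vertex $i$ earns $g_{M_i}(\theta)$ and is projected out. Partitions in which it is a singleton are discarded.
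- **Join node.** We join families with the same $X$ and disjoint sets $C_1,C_2$, and put $C=C_1\cup C_2$.

At the root, whose bag is $\{r\}$, we add $g_{M_r}(\theta)$ to the best weight. Each transition is composed of the operations in Proposition 2, so every family can be replaced by a representative subfamily after each step. Each node then takes time $O^*(2^{O(\mathrm{tw}(Q))})$. ∎

## 6 Treewidth modulators

We now turn to kernelization.

**Theorem 4.** *Fix a graph $H$ and an integer $\eta\ge0$. Consider instances whose graph excludes $H$ as a topological minor and has an $\eta$-modulator of size $k\ge1$, which need not be given. In polynomial time one can compute an equivalent instance with $O(k)$ vertices, maximum degree at most three and bit-size $O(k^4)$. If the input graph is planar, so is the output graph.*

The proof passes through an intermediate problem. A *$c$-local instance with $m$ parts* consists of:

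- a connected graph $\Gamma$ with a vertex $s$;
- edge-disjoint connected subgraphs $\Gamma_1,\dots,\Gamma_m$ with union $\Gamma$, whose vertex sets $W_j$ satisfy $2\le|W_j|\le c$;
- arbitrary tables $\varphi_j\colon2^{W_j}\to\mathbb Q\cup\{-\infty\}$.

Its *value* is the maximum of $\Phi(U)=\sum_j\varphi_j(U\cap W_j)$ over the sets $U\ni s$ for which $\Gamma[U]$ is connected. The instance is *plane* if $\Gamma$ is planar and each $\Gamma_j$ has a spanning tree $T_j$ in which every vertex shared with another part is a leaf.

### 6.1 From protrusions to local instances

Let $G$ be connected, with at least two vertices. A *$t$-decomposition with $m$ pieces* is a partition $Y_0,Y_1,\dots,Y_m$ of $V$ with the following properties. The set $Y_0$ is independent and contains $s$. For $j\ge1$, the *boundary* $B_j=N(Y_j)\setminus Y_j$ lies in $Y_0$ and has size at most $t$, and the *piece* $G_j=G[Y_j\cup B_j]$ has treewidth at most $t$. Since $G$ is connected, the boundaries are nonempty and cover $Y_0$. In particular, $|Y_0|\le tm$.

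We need standard facts about monadic second-order logic ($\mathrm{MSO}_2$). Two graphs with the same numbered boundary have the same *$r$-type* if they satisfy the same $\mathrm{MSO}_2$ sentences of quantifier rank at most $r$, with the boundary vertices as constants.

**Proposition 3 ([1,6]).** *For fixed $r$ and fixed boundary size there are finitely many $r$-types. The $r$-type of a graph obtained by gluing two graphs along their boundary depends only on their $r$-types. On graphs of bounded treewidth, one can in polynomial time compute the $r$-type, and maximize a sum of vertex and edge weights over the subgraphs satisfying a fixed $\mathrm{MSO}_2$ formula.*

**Lemma 5.** *For every $t$ there is a $c$ such that the following holds. From an instance and a $t$-decomposition with $m$ pieces, one can compute in polynomial time a $c$-local instance with $O(m)$ parts and value $\mathrm{opt}$. If $G$ is planar, the local instance is plane.*

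*Proof.* Assign each vertex of $G$ to one piece containing it. Let $x_j$ agree with $x$ on the vertices assigned to $G_j$ and be $0$ elsewhere.

Let $F$ be a possibly empty subgraph of $G_j$ all of whose components meet $B_j$. Its *pattern* is the partition of $V(F)\cap B_j$ induced by its components. Let $\mathrm{val}_j(\mathcal P)$ be the maximum of $x_j(V(F))-w(F)$ over the subgraphs with pattern $\mathcal P$, or $-\infty$ if there is none. Proposition 3 computes these values.

Call patterns $\mathcal P_1,\dots,\mathcal P_m$ *compatible* if there is a set $X$ with $s\in X\subseteq Y_0$ such that each $\mathcal P_j$ partitions $X\cap B_j$, and all the blocks together form a connected hypergraph on $X$. A connected subgraph containing $s$ restricts to subgraphs of the pieces with compatible patterns. Conversely, subgraphs with compatible patterns have a connected union containing $s$. Hence
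$$\mathrm{opt}=\max\Bigl\{\sum_j\mathrm{val}_j(\mathcal P_j):\ \mathcal P_1,\dots,\mathcal P_m\text{ compatible}\Bigr\}. \tag{4}$$

We replace each piece by a *substitute* $J_j$. This is a connected graph of bounded size, with at least one edge, that contains $B_j$ as an independent set and realizes every pattern realized in $G_j$. In general we take the complete bipartite graph between $B_j$ and $t$ new vertices.

Let $\Gamma_j$ be $J_j$ with every edge subdivided once, and let $\Gamma=\bigcup_j\Gamma_j$. Every pattern of $J_j$ is then realized by an *induced* subgraph of $\Gamma_j$. For $A\subseteq W_j$, put $\varphi_j(A)=\mathrm{val}_j(\mathcal P)$ if $\Gamma_j[A]$ has pattern $\mathcal P$, and $\varphi_j(A)=-\infty$ if some component of $\Gamma_j[A]$ misses $B_j$. The argument for (4), applied to $\Gamma$, shows that the local instance has value $\mathrm{opt}$.

If $G$ is planar, we choose the pieces and substitutes differently. Each component of $G-Y_0$ with at least three neighbors gives a piece of its own. The other components are grouped by their neighborhoods. By Euler's formula, there are at most $2|Y_0|$ pieces of the first kind and at most $4|Y_0|$ of the second. All have treewidth at most $t+2$.

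For a piece of the second kind, the substitute is a star with leaf set $B_j$. It realizes all patterns, as $|B_j|\le2$. It is obtained by contracting one component and deleting the others, so the graph stays planar.

For the first kind, fix $r=r(t)$ so that sentences of rank $r$ express planarity, the realizability of each pattern, and the following property:

> the boundary is independent, the other vertices induce a connected graph, and every boundary vertex has a neighbor among them.

The substitute is a smallest graph with the same $r$-type as the piece. These graphs form a finite list that depends only on $t$. We replace the pieces one at a time, and by Proposition 3 each replacement preserves planarity.

For both kinds, $\Gamma_j-B_j$ is connected and contains a neighbor of every vertex of $B_j$. So $\Gamma_j$ has a spanning tree in which all vertices of $B_j$ are leaves. ∎

### 6.2 Realizing a local instance

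**Lemma 6.** *Fix $c$. From a $c$-local instance with $m$ parts, one can compute in polynomial time an instance of MSTG Core Non-Membership with $O(m)$ vertices and edges. It is a yes-instance if and only if the local instance has positive value, and it is planar if the local instance is plane.*

We encode the tables by Boolean constraints on the presence of vertices. The difficulty is that the constraints must be able to cross the edges of $\Gamma$ without affecting connectivity.

A *network* is a graph whose edges are *light* or *heavy*, and whose vertices are *fixed* or are *switches*. The switches are pairwise nonadjacent, have nonnegative costs, and serve as Boolean variables. A network comes with *constraints*. Each constraint is a clause or an *exclusion* $y\neq y'$, which demands that exactly one of two switches is chosen. A set $Z$ of switches is *feasible* if it satisfies all constraints.

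Let $N_Z$ be the subgraph induced by $Z$ and the fixed vertices. Let $\lambda(Z)$ be the number of components of $N_Z$ after the heavy edges are deleted. The *diagram* is obtained from the network by adding one vertex for each constraint and joining it to its switches. These new edges are called *wires*.

**Proposition 4 (Lichtenstein [19]).** *There is a CNF formula whose incidence graph has a plane drawing with variables $a,b,a',b'$ on the outer face in this order, such that an assignment to these four variables extends to a satisfying assignment if and only if $a=a'$ and $b=b'$.*

*Proof of Lemma 6.* Switches have cost $0$ unless stated otherwise.

**Step 1: Connectivity.** Replace $-\infty$ in the tables by a negative number so large in absolute value that every sum $\Phi(U)$ containing it is negative. Then let $L=1+\sum_j\max_A|\varphi_j(A)|$. Write $\kappa(U)$ for the number of components of $\Gamma[U]$. As $|\Phi(U)|<L$, the local instance has positive value if and only if
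$$L\kappa(U)-\Phi(U)<L\quad\text{for some }U\ni s. \tag{5}$$

Make the vertices of $\Gamma$ switches, and add the unit clause $(s)$. Subdivide each edge $e$ by a fixed vertex $p_e$ into two light edges. For each $v\in V(\Gamma)$, join the vertices $p_e$ with $e\ni v$ by a path of heavy edges. In the plane case this path follows the cyclic order around $v$, so the network is planar.

The fixed vertices induce a connected graph, and every switch has a fixed neighbor. Hence $N_U$ is connected for every $U$. Moreover,
$$\lambda(U)=\kappa(U)+|\{e\in E(\Gamma):e\cap U=\emptyset\}|.$$
For $A\subseteq W_j$, define
$$f_j(A)=K_j-\varphi_j(A)-L\,|\{e\in E(\Gamma_j):e\cap A=\emptyset\}|,$$
where the constant $K_j$ is chosen so that $f_j\ge0$. With $K=L+\sum_jK_j$, the inequality in (5) becomes
$$\sum_jf_j(U\cap W_j)+L\lambda(U)<K.$$

**Step 2: Tables.** For each $j$ and each $v\in W_j$, add a switch $y_{j,v}$ and the exclusion $y_{j,v}\neq v$. For each $A\subseteq W_j$, add a switch $z_{j,A}$ of cost $f_j(A)$ and the clause
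$$z_{j,A}\ \vee\ \bigvee_{v\in A}y_{j,v}\ \vee\bigvee_{v\in W_j\setminus A}\neg y_{j,v}.$$
This clause forces $z_{j,A}$ exactly when $U\cap W_j=A$. Let $\psi_j$ be the set of these clauses. For a given $U$, the cheapest way to satisfy $\psi_j$ costs $f_j(U\cap W_j)$.

Draw the incidence graph of $\psi_j$ in a disc, with the switches $y_{j,v}$ on the boundary. Their cyclic order may be prescribed arbitrarily; Step 3 will do so. Put a copy of the formula of Proposition 4 at every crossing. Along each wire, pass the value of the variable from one copy to the next by two exclusions in series, and use the last copy of the variable in the clause. Then replace each occurrence of a negative literal $\neg y$ by a new switch $y'$ with $y'\neq y$, drawn along the same wire.

The resulting system $\psi'_j$ consists of exclusions and clauses without negations. It is drawn without crossings, and its size is bounded in terms of $c$. An assignment satisfies $\psi_j$ if and only if it extends to one satisfying $\psi_j'$. We use $\psi'_j$ in place of $\psi_j$.

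Let $h_j=p_e$ for an edge $e$ of $\Gamma_j$, chosen in $T_j$ in the plane case. Attach every switch of $\psi_j'$ to $h_j$ by a light edge. These switches are leaves of the network, so they affect neither connectivity nor $\lambda$. We have established the following invariant.

> (I) The graph $N_Z$ is connected for every feasible $Z$. The local instance has positive value if and only if some feasible $Z$ satisfies $\mathrm{cost}(Z)+L\lambda(Z)<K$.

The next two steps are performed only in the plane case.

**Step 3: Drawing.** We draw the diagram with $O(m)$ crossings, each between a wire and a network edge.

Start from the plane network of Step 1, and place the clause $(s)$ next to $s$. Around each $h_j$ take a small disc $D_j$ in which the edges at $h_j$ are radii. For each $v\in W_j$, follow the subdivided tree $T_j$ from $v$ towards $h_j$ until $D_j$ is reached. These are paths to a common root in a plane tree. They can therefore be perturbed into disjoint curves that run alongside the tree and contain no vertex other than their starting points. Place $y_{j,v}$ at the end of the curve from $v$, and draw the exclusion $y_{j,v}\ne v$ with its two wires along the curve.

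The trees $T_j$ are edge-disjoint, and their shared vertices are leaves. So no curve has to pass a shared vertex, and curves of different parts meet only at common starting points. A curve crosses network edges only near the vertices it passes. In the network of Step 1 these vertices have degree at most $\max\{c,6\}$. Hence each curve has a bounded number of crossings.

Inside $D_j$ place the crossing-free drawing of $\psi'_j$, in general position and with a bounded number of straight segments. Draw the edges from $h_j$ to its switches along radii. Distinct radii do not cross, so the new crossings are again between wires and network edges. Their number is bounded in terms of $c$.

**Step 4: Removing the crossings.** Suppose the wire from a switch $y$ to a constraint $C$ crosses a network edge $uv$. Since switches are nonadjacent, we may assume that $v$ is fixed. Near the crossing, add fixed vertices $p,p'$ and switches $a,a'$, and make three changes:

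- Replace $uv$ by an edge $up$ of the same kind as $uv$, a light cycle $p,a,p',a'$, and a light edge $p'v$.
- Add the exclusions $y\neq a$ and $a\neq a'$.
- Replace $y$ by $a'$ in $C$.

Draw the cycle around the former crossing, with $p,a,p',a'$ facing $u,y,v,C$, respectively. The exclusion $a\ne a'$ goes inside the cycle, and $y\neq a$ goes on the old wire just before $a$. This removes the crossing and creates no new one. The switches remain pairwise nonadjacent.

Every feasible set has $a'=y$ and contains exactly one of $a,a'$. So the old and new feasible sets are in a cost-preserving bijection. In the new graph $N_Z$, the vertex $p$, the chosen one of $a,a'$, the vertex $p'$ and $v$ form a light path. Contracting this path gives the old graph $N_Z$. Thus (I) is preserved. After $O(m)$ such replacements the diagram is planar.

**Step 5: Weights.** Let $G'$ be the diagram. Give light edges weight $0$, and give heavy edges and wires weight $L$. Let $P$ consist of the fixed vertices and the constraint vertices. Let $\gamma$ be the number of constraints and $\xi$ the number of exclusions, and put
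$$M=|K|+L\gamma,\qquad K'=K+M\xi+L(\gamma-1).$$
For a switch $y$, let $b(y)$ be its cost plus $M$ times the number of exclusions containing it. Put $b=0$ on $P$.

Let $S=P\cup Z$ for a set $Z$ of switches. Suppose first that $Z$ is feasible. Then $G'[S]$ is connected, by (I) and because every constraint has a neighbor in $Z$. Its edges of weight $0$ form $\lambda(Z)+\gamma$ components, so
$$b(S)+\mathrm{mst}(S)=\mathrm{cost}(Z)+M\xi+L\bigl(\lambda(Z)+\gamma-1\bigr).$$
This is less than $K'$ if and only if $\mathrm{cost}(Z)+L\lambda(Z)<K$.

Suppose next that $Z$ is infeasible and $G'[S]$ is connected. Every constraint has a neighbor in $Z$, and no clause has a negation. So all clauses hold, and some exclusion has both of its switches in $Z$. Then $b(S)\ge M(\xi+1)\ge K'$.

By (I), condition (1) with the bound $K'$ holds in $G'$ if and only if the local instance has positive value. Apply Lemma 1, with any vertex of $P$ in the role of $s$. This only adds a leaf, so the result has $O(m)$ vertices and edges, and it is planar in the plane case. ∎

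### 6.3 The kernels

It remains to find a decomposition with few pieces.

**Proposition 5 (Gupta et al. [12]; Kim et al. [16]).** *Fix $\eta$ and $H$. An $\eta$-modulator whose size is within a constant factor of the minimum can be computed in deterministic polynomial time. Moreover, there is a constant $t$ with the following property. Given an $H$-topological-minor-free graph and a nonempty $\eta$-modulator $X$, one can compute in polynomial time a partition $Y_0,\dots,Y_m$ of its vertices with $X\subseteq Y_0$ and $|Y_0|+m=O(|X|)$, in which each $Y_j$ with $j\ge1$ has at most $t$ neighbors outside $Y_j$, all in $Y_0$.*

*Proof of Theorem 4.* Delete the components that do not contain $s$. If only $s$ remains, output a trivial instance. Otherwise compute a modulator of size $O(k)$, add $s$ to it, and take the partition from Proposition 5. Each $Y_j$ with $j\ge1$ induces, together with its neighbors, a graph of treewidth at most $\eta+t$.

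Graphs excluding a fixed topological minor have linearly many edges, so $G[Y_0]$ has $O(k)$ edges. Subdivide each of them and let the new vertex define a piece of its own. This gives an $O(1)$-decomposition with $O(k)$ pieces. Lemmas 5 and 6 now yield an equivalent instance with $O(k)$ vertices and edges, which is planar if $G$ is.

Replace each vertex of degree $d>3$ by a path on $d$ vertices with edges of weight $0$. Distribute the old edges along the path, in their cyclic order in the planar case. One vertex of the path inherits the old value, and the others get value $0$. A solution that meets the path can be extended to all of it without loss, so $\mathrm{opt}$ is unchanged.

Finally, apply the weight reduction of Frank and Tardos [11] as in [8, Lemma 1]. It keeps the graph, the answer and the signs of all numbers, and encodes an instance with $d$ vertices and edges in $O(d^4)$ bits. ∎

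If $H$ has a vertex of degree at least four, the output again excludes $H$ as a topological minor. For planar graphs we obtain the following.

**Corollary 1.** *On planar graphs, MSTG Core Non-Membership parameterized by the feedback vertex set number $k$ has a planar kernel with $O(k)$ vertices and $O(k^4)$ bits. It is solvable in time $2^{O(\sqrt k)}+|\mathcal I|^{O(1)}$.*

*Proof.* Apply Theorem 4 with $H=K_5$ and $\eta=1$. A planar graph with $O(k)$ vertices has treewidth $O(\sqrt k)$, so Theorem 3 solves the kernel in time $2^{O(\sqrt k)}$. ∎

For the vertex cover number, a much weaker sparsity assumption suffices.

**Theorem 5.** *Let $\mathcal G$ be a class of graphs closed under subgraphs. If $K_{d,d}\notin\mathcal G$ for some $d\ge2$, then an instance with graph in $\mathcal G$ can be reduced in polynomial time to an equivalent instance, not necessarily in $\mathcal G$, with $O(\mathrm{vcn}^d)$ vertices and $O(\mathrm{vcn}^{4d})$ bits. Otherwise, the problem on $\mathcal G$ has no polynomial compression for $\mathrm{vcn}$ unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

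*Proof.* As before, assume that $G$ is connected and has at least two vertices. Let $X$ be a $2$-approximate vertex cover together with $s$.

Suppose that $G$ has no $K_{d,d}$ subgraph. Then $\sum_{v\notin X}\binom{\deg v}{d}\le(d-1)\binom{|X|}{d}$. Let $Y_0$ consist of $X$ and all vertices of degree at least $d$. For such vertices $\deg v\le d\binom{\deg v}{d}$, so $G[Y_0]$ has $O(|X|^d)$ edges. Subdivide these edges, and group the vertices outside $Y_0$ by their neighborhoods. This is a $d$-decomposition with $O(|X|^d)$ pieces, and we finish as in Theorem 4.

If no such $d$ exists, then $\mathcal G$ contains all bipartite graphs. In an arbitrary instance, subdividing the edges inside $X$ gives an equivalent bipartite instance with vertex cover $X$. So the lower bound of [8] for general graphs applies to $\mathcal G$. ∎

## 7 Conclusion

MSTG Core Non-Membership is fixed-parameter tractable for signed modular-treewidth. For signed clique-width it lies in XP and is W[1]-hard. In planar graphs it has a linear-vertex kernel for the distance to any fixed treewidth. This answers the second and third questions of [8]; their first question is not treated here. We close with three further questions.

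1. **Can the linear-vertex kernel be kept inside every proper minor-closed class?** Our construction preserves planarity, but need not preserve an arbitrary excluded minor.
2. **Can the bit-size $O(k^4)$ be lowered in planar graphs?**
3. **Do simple reduction rules give a kernel with a small constant for the feedback vertex set number in planar graphs?** Our constants come from logical types and are large.

## References

1. Arnborg, S., Lagergren, J., Seese, D.: Easy problems for tree-decomposable graphs. J. Algorithms 12 (1991)
2. Bergougnoux, B., Kanté, M.M.: Fast exact algorithms for some connectivity problems parametrized by clique-width. arXiv:1707.03584 (2017)
3. Bird, C.G.: On cost allocation for a spanning tree: a game theoretic approach. Networks 6 (1976)
4. Bodlaender, H.L., Cygan, M., Kratsch, S., Nederlof, J.: Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. Inf. Comput. 243 (2015)
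5. Bodlaender, H.L., Fomin, F.V., Lokshtanov, D., Penninkx, E., Saurabh, S., Thilikos, D.M.: (Meta) Kernelization. J. ACM 63 (2016)
6. Courcelle, B., Engelfriet, J.: Graph Structure and Monadic Second-Order Logic. Cambridge University Press (2012)
7. Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015)
8. Dvořák, M., Kakatelis, I., Knop, D.: Core stability recognition for minimum-cost spanning tree games: Parameterized perspective. arXiv:2609.18807 (2026)
9. Ehrenfeucht, A., Gabow, H.N., McConnell, R.M., Sullivan, S.J.: An $O(n^2)$ divide-and-conquer algorithm for the prime tree decomposition of two-structures and modular decomposition of graphs. J. Algorithms 16 (1994)
10. Faigle, U., Kern, W., Fekete, S.P., Hochstättler, W.: On the complexity of testing membership in the core of min-cost spanning tree games. Int. J. Game Theory 26 (1997)
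11. Frank, A., Tardos, É.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7 (1987)
12. Gupta, A., Lee, E., Li, J., Manurangsi, P., Włodarczyk, M.: Losing treewidth by separating subsets. In: SODA (2019)
13. Hegerfeld, F., Kratsch, S.: Tight algorithms for connectivity problems parameterized by modular-treewidth. arXiv:2302.14128 (2023)
14. Jeong, J., Sæther, S.H., Telle, J.A.: Maximum matching width: new characterizations and a fast algorithm for dominating set. Discrete Appl. Math. 248 (2018)
15. Kanté, M.M., Rao, M.: The rank-width of edge-coloured graphs. Theory Comput. Syst. 52 (2013)
16. Kim, E.J., Langer, A., Paul, C., Reidl, F., Rossmanith, P., Sau, I., Sikdar, S.: Linear kernels and single-exponential algorithms via protrusion decompositions. ACM Trans. Algorithms 12 (2016)
17. Kim, E.J., Serna, M., Thilikos, D.M.: Data-compression for parametrized counting problems on sparse graphs. In: ISAAC (2018)
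18. Korhonen, T.: A single-exponential time 2-approximation algorithm for treewidth. In: FOCS (2021)
19. Lichtenstein, D.: Planar formulae and their uses. SIAM J. Comput. 11 (1982)
20. Oum, S., Seymour, P.: Approximating clique-width and branch-width. J. Combin. Theory Ser. B 96 (2006)
21. Włodarczyk, M.: Losing treewidth in the presence of weights. arXiv:2410.06343 (2024)
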